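\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hm}{\underline{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A necessary and sufficient condition for the oracle property in generalized additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized additive model has the oracle property if each component can be estimated as precisely as if the others were known. This paper determines the covariate distributions for which this is true, among those with regular marginals and no concurvity. No joint density is assumed. For the penalized spline estimator of Marx and Eilers (1998), with few or many knots, the normalized squared distance between its stochastic error and that of the oracle has the exact order of a single probability: the probability that two observations which nearly agree in another covariate also nearly agree in the covariate of interest. The same probability decides whether any estimator attains the oracle minimax constant. When the design puts mass on curves the property fails, and we derive the normal limit that replaces it.
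\end{abstract}

\section{Introduction}

In a generalized additive model (GAM), the distribution of a response $Y$ depends on covariates $X=(X_1,\cdots,X_D)$ through a predictor
$$
\eta(x)=\eta_0+\eta_1(x_1)+\cdots+\eta_D(x_D).
$$
Stone (1985, 1986) proved that the components can be estimated at the univariate rate. Much of the later theory concerns a stronger statement, the oracle property: to first order, nothing is lost in estimating $\eta_j$ by not knowing the other components.

For kernel estimators, results of this kind were obtained by Mammen et al.\ (1999), Linton (2000), Horowitz and Mammen (2004) and Yu et al.\ (2008). Horowitz et al.\ (2006) and Efromovich (2013) showed that the exact minimax constant of the univariate problem is attainable. For penalized splines, the univariate theory of Li and Ruppert (2008), Claeskens et al.\ (2009) and Kauermann et al.\ (2009) was carried over to GAMs by Yoshida and Naito (2012). In the regime of few knots, they state that the component estimators have the univariate variances and are asymptotically independent. Their assumptions allow any distribution of $X$, but their Lemma 1 in effect requires bounded bivariate densities.

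Some condition of this type appears throughout the literature. Van de Geer and Muro (2014) assume a small $\chi^2$ distance from independence, and Ferrere et al.\ (2026) assume a bounded joint density. Ordinary designs violate these conditions. A copula with tail dependence has no square integrable density (Beare (2010)). Covariates such as total income and wage income coincide with positive probability, so they have no joint density at all. To our knowledge, no necessary and sufficient condition for the oracle property is available.

We give such a condition. Let $X'$ be an independent copy of $X$, and define the \emph{tie coefficient}
\begin{equation}
\tau_{jk}(s,t)=P\left(|X_j-X_j'|\le s\ \big|\ |X_k-X_k'|\le t\right). \label{tau}
\end{equation}
Assuming only regular marginals and the absence of concurvity, we prove three results.
\begin{enumerate}
\item The penalized spline estimator of $\eta_j$ has the oracle property if and only if $\tau_{jk}(h_j,h_k)\to0$ for all $k\ne j$, where $h_1,\cdots,h_D$ are its bandwidths. The departure from the oracle is bounded above and below by these coefficients.
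\item The obstruction applies to all estimators. If $\eta_k$ has Sobolev smoothness $\beta_k$, the oracle minimax constant for $\eta_j$ is attainable if and only if $\tau_{jk}(h,h^{\beta_j/\beta_k})\to0$ for all $k\ne j$.
\item When the design puts mass on curves, the estimator with many knots has a different normal limit. Its covariance is given by a resolvent on the graph that joins tied covariate values.
\end{enumerate}
For equal smoothness the dividing line is dimension one. The oracle property holds if no pair of covariates puts mass on a set of finite length, and it fails if some pair puts mass on a rectifiable curve.

The closest earlier work is Wahl (2014). For least squares in additive regression, he bounded the excess variance by the Hilbert--Schmidt norm of a product of two projections. He deduced the oracle constant when the projection between the component spaces is a Hilbert--Schmidt operator. Our upper bound builds on this idea. His condition corresponds to $\tau_{jk}(s,t)=O(s)$, which is the smallest possible order. The identification of the norm with (\ref{tau}), the converse statements and the limit law appear to be new. Jiang et al.\ (2010) treated a different degeneracy, in which the covariates approach one another as $n$ grows.

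Section 2 introduces the estimators. Section 3 contains their distribution theory and Section 4 the minimax theorem. Three designs are examined in Section 5, and Section 6 lists what remains open. All proofs are in the Appendix.

\section{Penalized spline estimator in a GAM}

\subsection{The model}

Let $(Y_i,X_i)$, $i=1,\cdots,n$, be independent copies of $(Y,X)$, where $X$ has distribution $P$ on $[0,1]^D$ and $D\ge2$ is fixed. Given $X=x$, the response has density $\exp\{y\eta(x)-c(\eta(x))\}$ with respect to a nondegenerate measure. We put $\varepsilon_i=Y_i-c'(\eta(X_i))$.

Every additive function $g$ is written as $g=g_0+\sum_jg_j(x_j)$ with $g_0$ constant and $\int_0^1g_j=0$. This convention also defines $\eta_j$ and the components of the additive fits below. Let
$$
dQ=c''(\eta)\,dP,\qquad \ip{f}{g}=\int fg\,dQ,\qquad \|g\|^2=\ip{g}{g}.
$$
We write $q_j$ for the $j$th marginal density of $Q$, and $P_{jk}$, $Q_{jk}$ for the bivariate marginals. The norm $\|\cdot\|_\infty$ is the supremum over the whole cube.

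\subsection{The ridge corrected estimator and its oracle}

Fix a degree $p\ge0$ and a difference order $m\ge1$. Let $V_j$ be spanned by the $K_j+p$ $B$-splines of degree $p$ in $x_j\in[0,1]$ with knots $l/K_j$, $l\in\mathbb Z$, and let $V=V_1+\cdots+V_D$. For $g\in V$ with coefficient vectors $b_1,\cdots,b_D$, set
$$
J(g)=\frac1n\sum_{j=1}^D\lambda_j|\Delta_mb_j|^2,
$$
where $\Delta_m$ takes $m$th differences and $\lambda_j\ge0$. The ridge corrected penalized spline (RCPS) $\hat\eta$ of Marx and Eilers (1998) maximizes
\begin{equation}
\frac1n\sum_{i=1}^n\{Y_ig(X_i)-c(g(X_i))\}-\frac12J(g)-\frac{\gamma_n}{2n}\sum_{j=1}^D|b_j|^2, \label{crit}
\end{equation}
where $\gamma_n>0$. The numbers $K_j$ and $\lambda_j$ depend on $n$. They determine the bandwidths
$$
h_j=\max\left\{K_j^{-1},\ (\lambda_jK_j^{1-2m}/n)^{1/(2m)}\right\},\qquad \hm=\min_jh_j .
$$

Let $\bar\eta$ maximize the expectation of (\ref{crit}) without its last term. The oracle $\hat\eta_j^o$ maximizes (\ref{crit}) over $V_j$ alone, with $\eta-\eta_j$ supplied as a known offset, and $\bar\eta_j^o$ is its population version. We say that $\hat\eta_j$ has the \emph{oracle property} if
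\begin{equation}
nh_j\int_0^1\left\{(\hat\eta_j-\bar\eta_j)-(\hat\eta_j^o-\bar\eta_j^o)\right\}^2dx\longrightarrow0\quad\mbox{in probability}. \label{oracle}
\end{equation}

\subsection{Equivalent kernels}

On $V$ we use the inner product $\ip{f}{g}_\lambda=\ip{f}{g}+J(f,g)$, where $J(f,g)$ is the bilinear form of $J$. For $x\in[0,1]$, define $r_{j,x}\in V$ and $u_{j,x}\in V_j$ by
$$
\ip{r_{j,x}}{g}_\lambda=g_j(x)\quad(g\in V),\qquad \ip{u_{j,x}}{g}_\lambda=g(x)\quad(g\in V_j).
$$
These are the equivalent kernels of the RCPS and of the oracle. We measure their distance by
$$
d_j(x)=h_j\|r_{j,x}-u_{j,x}\|^2 .
$$

\section{Asymptotic theory}

We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item Each $X_j$ has a density that is bounded away from $0$ and $\infty$ on $[0,1]$.
\item There is a constant $C$ such that $\sum_j\Var g_j(X_j)\le C\,\Var\sum_jg_j(X_j)$ for all square integrable $g_1,\cdots,g_D$.
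\item The values of $\eta$ lie in a compact subset of the interior of the natural parameter space.
\item $\max_jh_j\to0$, $n\hm^3\to\infty$ and $\gamma_n\max_jK_j=o(n^{1/2})$.
\item $\delta_n=o(\hm^{1/2})$, where $\delta_n^2=\min_{g\in V}\{\|g-\eta\|_\infty^2+J(g)\}$.
\end{enumerate}

Assumption 2 excludes exact and approximate concurvity (see Breiman and Friedman (1985) and Buja et al.\ (1989)). For $D=2$ it says that the maximal correlation is less than one. For any $D$ it holds if $P$ dominates a positive multiple of the uniform distribution, however singular the rest of $P$ may be. For Lipschitz components, smoothing $\eta_j$ at scale $h_j$ gives $\delta_n=O(\max_jh_j)$. Assumption 5 is then automatic when the bandwidths have the same order. There is no upper bound on the number of knots.

We first relate the tie coefficient to the geometry of $P$. Length means one-dimensional Hausdorff measure.

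\begin{proposition}\label{geo}
Let Assumption 1 hold and let $j\ne k$.
\begin{enumerate}
\item[(a)] If the conditional law of $X_j$ given $X_k$ is almost surely atomless, then $\sup_{t\le1}\tau_{jk}(s,t)\to0$ as $s\to0$. Otherwise $\inf_{s>0}\liminf_{t\to0}\tau_{jk}(s,t)>0$.
\item[(b)] If $P_{jk}$ vanishes on all sets of finite length, then $\tau_{jk}(h,h)\to0$ as $h\to0$.
\item[(c)] If $P_{jk}$ gives positive mass to a rectifiable curve, then $\liminf_{h\to0}\tau_{jk}(h,h)>0$.
\end{enumerate}
\end{proposition}

Asymptotic normality needs no further condition on the design.

\begin{theorem}\label{lin}
Under Assumptions 1--5 there are events $\mathcal E_n$ of probability $1-O(n^{-2})$ such that, uniformly in $x\in[0,1]$,
\begin{equation}
E\left[\Big\{\hat\eta_j(x)-\bar\eta_j(x)-\frac1n\sum_{i=1}^n\varepsilon_ir_{j,x}(X_i)\Big\}^2;\ \mathcal E_n\right]=o\Big(\frac1{nh_j}\Big). \label{exp}
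\end{equation}
The same holds for $\hat\eta_j^o-\bar\eta_j^o$ with $u_{j,x}$ in place of $r_{j,x}$. Moreover,
$$
\|r_{j,x}\|^2\asymp h_j^{-1},\qquad \|\bar\eta_j-\eta_j\|=O(\delta_n),\qquad \|\bar\eta_j-\eta_j\|_\infty=O(\delta_nh_j^{-1/2}).
$$
For any $x_1,\cdots,x_D$, the law of $\big(\sqrt{nh_j}\{\hat\eta_j(x_j)-\bar\eta_j(x_j)\}\big)_{j\le D}$ is at bounded Lipschitz distance $o(1)$ from $N_D(0,\Psi_n)$, where $\Psi_{n,jk}=\sqrt{h_jh_k}\,\ip{r_{j,x_j}}{r_{k,x_k}}$.
\end{theorem}

The next theorem determines when this law is the oracle law.

\begin{theorem}\label{main}
Let Assumptions 1--5 hold.
\begin{enumerate}
\item[(a)] We have
$$
\int_0^1d_j(x)\,dx\ \asymp\ \sum_{k\ne j}\tau_{jk}(h_j,h_k).
$$
The estimator $\hat\eta_j$ has the oracle property if and only if the right side tends to zero.
\item[(b)] Suppose that for each $k\ne j$ one of the following holds:
\begin{enumerate}
\item[(i)] the conditional law of $X_j$ given $X_k$ is almost surely atomless;
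\item[(ii)] $h_j=O(h_k)$ and $P_{jk}$ vanishes on all sets of finite length.
\end{enumerate}
Then for almost every $x_j$ we have $d_j(x_j)\to0$, and $\Psi_{n,jk}\to0$ for all $k\ne j$ and all $x_k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{all}
Let Assumptions 1 and 2 hold. Then $\hat\eta_j$ has the oracle property for every $\eta$ and every tuning satisfying Assumptions 3--5 if and only if, for each $k\ne j$, the conditional law of $X_j$ given $X_k$ is almost surely atomless.
\end{corollary}

Confidence intervals are available whether or not the oracle property holds. Write $\hat\eta_j(x)=z^T\hat b$, where $\hat b$ collects all fitted coefficients. Let $Z$ be the full $B$-spline design matrix and $\hat W=\diag[c''(\hat\eta(X_i))]$, and put
$$
\hat H=Z^T\hat WZ+\diag[\lambda_k\Delta_m^T\Delta_m]+\gamma_nI,\qquad \hat s_j^2(x)=z^T\hat H^{-1}Z^T\hat WZ\hat H^{-1}z .
$$

\begin{corollary}\label{ci}
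Under Assumptions 1--5, $\{\hat\eta_j(x)-\bar\eta_j(x)\}/\hat s_j(x)\to N(0,1)$ in distribution at every $x$. If $\delta_n=o(n^{-1/2})$, then $\bar\eta_j(x)$ may be replaced by $\eta_j(x)$.
\end{corollary}

We now compute the limit when ties are present. The following assumption excludes only mass on purely unrectifiable sets of finite length.

\begin{enumerate}
\item[6.] Each $P_{jk}$ is the sum of a measure that vanishes on all sets of finite length and a measure carried by countably many graphs of $C^1$ diffeomorphisms between open intervals.
\end{enumerate}

The second part of $Q_{jk}$ is then a countable sum of \emph{pieces} $(\varphi,w)$. A piece is the image of $w(x)dx$ under $x\mapsto(x,\varphi(x))$, with $w=0$ outside the domain of $\varphi$. Read from $k$ to $j$, the same piece is $(\varphi^{-1},(w/|\varphi'|)\circ\varphi^{-1})$.

The \emph{tie graph} has vertices $v=(j,x)$. A piece with $w(x)>0$ joins $v=(j,x)$ to $v'=(k,\varphi(x))$. Every connected component is countable. Outside a null set, there are numbers $\sigma_v\ne0$ with $\sigma_{v'}=\varphi'(x)\sigma_v$ along every edge. Define a symmetric matrix $A$ and a diagonal matrix $\Lambda$ by
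$$
A_{vv}=|\sigma_v|q_j(x),\qquad A_{vv'}=|\sigma_v|\sum w(x),\qquad \Lambda_{vv}=\rho_j|\sigma_v|^{1-2m}.
$$
The sum is over the pieces that join $v$ to $v'$, and $\rho_j$ is specified in the theorem. Let $1_v$ be the unit vector at $v$.

\begin{theorem}\label{graph}
Let Assumptions 1--6 hold. Suppose that $\lambda_jK_j^{1-2m}/n=\rho_jh^{2m}$ with constants $\rho_j>0$, and that $K_jh\to\infty$, for all $j$. There is a null set $N\subset[0,1]$ such that, for $x_1,\cdots,x_D\notin N$,
$$
\sqrt{nh}\,\big(\hat\eta_j(x_j)-\bar\eta_j(x_j)\big)_{j\le D}\stackrel{d}{\longrightarrow}N_D(0,\Psi),
$$
where, with $v_j=(j,x_j)$,
$$
\Psi_{jk}=\frac1{2\pi}\int_{-\infty}^\infty1_{v_j}^T(A+\xi^{2m}\Lambda)^{-1}A\,(A+\xi^{2m}\Lambda)^{-1}1_{v_k}\,d\xi .
$$
The inverse is taken among sequences $y$ with $\sum_v(A_{vv}+\Lambda_{vv})y_v^2<\infty$.
\end{theorem}

\noindent{\bf Remark 1}\ At an isolated vertex the variance is $(2\pi)^{-1}\int q_j(x)\{q_j(x)+\rho_j\xi^{2m}\}^{-2}d\xi$. This is the value given by the univariate equivalent kernel of Silverman (1984). Estimators at vertices in different connected components are asymptotically independent.

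\medskip
\noindent{\bf Remark 2}\ Definition (\ref{oracle}) concerns the stochastic error, and we do not claim that the two biases agree. If $\delta_n=o((nh_j)^{-1/2})$, both biases are negligible and (\ref{oracle}) compares the estimators themselves.

\medskip
\noindent{\bf Remark 3}\ Yoshida and Naito (2012) mention many knots, and different numbers of knots across covariates, as possible extensions. Both are covered above. Their own choice $K_j\asymp n^{1/(2p+3)}$ satisfies $n\hm^3\to\infty$ when $p\ge1$. Theorem \ref{main} shows that their conclusion on variances and independence holds almost everywhere under (ii), and that the oracle property fails as soon as a pair of covariates puts mass on a rectifiable curve.

\section{The minimax risk}

We next ask whether another estimator could have the oracle property where the RCPS does not. Fix $P$ and $\eta$, integers $\beta_k\ge2$ and numbers $L_k>0$. The Fisher information in a GAM depends on the predictor, so we work in a slowly shrinking neighbourhood of $\eta$. Let
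$$
\mathcal F_n=\Big\{f\mbox{ additive}:\ \|f\|_\infty\le\frac1{\log n},\ \ \int_0^1\big(f_k^{(\beta_k)}\big)^2dx\le L_k\ \ (k=1,\cdots,D)\Big\}
$$
and
$$
\mathcal R_n=\inf_{\tilde f_1}\sup_{f\in\mathcal F_n}E_{\eta+f}\|\tilde f_1-f_1\|^2 .
$$
The infimum is over all estimators, which may use $P$ and $\eta$. The oracle risk $\mathcal R_n^o$ is defined in the same way, with the supremum restricted to $f_2=\cdots=f_D=0$.

\begin{theorem}\label{minimax}
Under Assumptions 1--3, $\mathcal R_n\asymp\mathcal R_n^o\asymp n^{-2\beta_1/(2\beta_1+1)}$, and
$$
\frac{\mathcal R_n}{\mathcal R_n^o}\to1\quad\Longleftrightarrow\quad\lim_{h\to0}\tau_{1k}\big(h,h^{\beta_1/\beta_k}\big)=0\ \mbox{ for }k=2,\cdots,D .
$$
When the condition holds, the oracle risk is attained by applying a linear filter to an undersmoothed RCPS. The filter depends on $P$ only through the weight $q_1$ in the loss.
\end{theorem}

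\noindent{\bf Remark 4}\ Since $\tau_{1k}(s,t)\le Cs/t$, a component that is smoother than $\eta_1$ never affects the constant. For equal smoothness, Proposition \ref{geo}(b) and (c) apply. For any smoothness, the existence of bivariate densities suffices by Proposition \ref{geo}(a), with no bound or integrability condition on them.

\section{Applications}

In the three examples, $D=2$ and the marginals are uniform.

\subsection{Tail-dependent covariates}

Suppose that $P(X_1\le t,X_2\le t)/t$ has a positive limit as $t\to0$. The functions $t^{-1/2}1_{[0,t]}$ tend weakly to zero, but their conditional expectations given the other covariate do not tend to zero in norm. The conditional expectation operator is therefore not compact, and the Hilbert--Schmidt condition fails. Upper tail dependence has the same effect.

This is the situation for the Clayton, Gumbel and Student copulas. They have densities, and their maximal correlation is less than one (Chen et al.\ (2009), Longla and Peligrad (2012)). By Corollary \ref{all} and Theorem \ref{minimax}, the oracle property holds for them in both senses.

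\subsection{Covariates that sometimes coincide}

Let $X_2=X_1$ with probability $\theta\in(0,1)$, and let the two be independent otherwise. Let the response be Gaussian with unit variance, and take $\rho_1=\rho_2$. Each component of the tie graph consists of $(1,x)$ and $(2,x)$. At $x_1=x_2$, Theorem \ref{graph} gives
$$
\Psi=\psi^o\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}^{-(1-1/(2m))},
$$
where $\psi^o$ is the oracle variance. For $m=2$ and $\theta=0.8$, the variance is $1.99\,\psi^o$ and the correlation is $-0.68$. A nominal $95\%$ interval based on $\psi^o$ then covers $\bar\eta_1(x_1)$ with limiting probability about $0.83$. The interval from Corollary \ref{ci} remains valid.

\subsection{A design for which smoothness decides}

With probability $1/2$, let $X_1$ be independent of $X_2$. Otherwise, let the binary digits of $X_1$ be the digits of $X_2$ in even positions. The first $2l$ digits of $X_2$ then fix the first $l$ digits of $X_1$ and leave the rest uniform. By Lemma \ref{cells} below, $\tau_{12}(s,t)\asymp\min\{1,s/\sqrt t\}$. The oracle constant for $\eta_1$ is therefore attainable exactly when $\beta_1<2\beta_2$.

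\section{Discussion}

In the absence of concurvity, the oracle property depends on the design only through the near ties of pairs of covariates. Boundedness of joint densities and compactness of conditional expectations are not needed. The criterion is the same for every exponential family with canonical link.

We have taken $D$ fixed and the tuning deterministic, and we have not tried to weaken $n\hm^3\to\infty$. Assumption 2 excludes designs in which one covariate is a function of another with probability one. Two further questions are open. The first is the value of the minimax constant when the criterion fails. The second is whether Assumption 6 is necessary for the covariance to converge almost everywhere.

\section*{Appendix}

Constants $C$ and $\alpha>0$ may change from line to line and do not depend on $n$, $K_j$ or $\lambda_j$. Since $c''(\eta)\asymp1$, Assumptions 1 and 2 give
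\begin{equation}
\|g\|^2\asymp g_0^2+\sum_j\|g_j\|^2 \label{split}
\end{equation}
for additive $g$. On $V$ the same holds for $\|\cdot\|_\lambda$. Define the smoother $S_j:L^2(Q)\to V_j$ by $\ip{S_jf}{g}_\lambda=\ip{f}{g}$ for $g\in V_j$. It is a self-adjoint contraction of $L^2(Q)$, and $(S_jf)(x)=\ip{f}{u_{j,x}}$.

We use four lemmas. In the first we drop the index $j$ and put $M=Kh\ge1$.

\begin{lemma}\label{uni}
\begin{enumerate}
\item[(a)] Let $g\in V_j$ have coefficients $b$ and satisfy $\|g\|_\lambda\le1$. Then $|b_l|\le Ch^{-1/2}$ and $|b_l-b_{l'}|\le Ch^{-1/2}(|l-l'|/M)^{1/2}$. For a partition of $[0,1]$ into intervals $I$ of length $\asymp h$, we have $\sum_I\sup_Ig^2\le C/h$.
\item[(b)] $|u_{j,x}(y)|\le Ch^{-1}e^{-\alpha|x-y|/h}$.
\item[(c)] There are nonnegative $\chi_a\in V_j$ with $\sum_a\chi_a=1$ and supports of length $O(h)$, such that an interval of length $h$ meets $O(1)$ supports and
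$$
\Big|\Big\langle\sum_at_a\chi_a,\,g\Big\rangle_\lambda\Big|\le Ch^{1/2}|t|\,\|g\|\qquad\mbox{for all vectors $t$ and all }g\in V.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Stability of $B$-splines gives $\|g\|^2\asymp|b|^2/K$ (de Boor (2001)). Also $\lambda K/n\le M^{2m}$, with equality if $M>1$. The Sobolev interpolation inequality, applied to the spline of degree $m$ with coefficients $b$, gives $M^i|\Delta_ib|\le C(|b|+M^m|\Delta_mb|)$ for $i\le m$. Hence
\begin{equation}
\|g\|_\lambda^2\asymp K^{-1}\sum_{i=0}^mM^{2i}|\Delta_ib|^2. \label{norm}
\end{equation}
On a block of $\asymp M$ consecutive indices we have $\max b_l^2\le C(M^{-1}|b|^2+M|\Delta_1b|^2)$, where the norms are taken over the block. Also $|b_l-b_{l'}|\le|l-l'|^{1/2}|\Delta_1b|$. Together with (\ref{norm}), these prove (a).

For (b) we use the exponential weights of Combes and Thomas (1973). Identify splines with their coefficients, and let $\Omega=\diag[e^{t(l-Kx)}]$ with $t=\pm\alpha/M$. For any vector $y$,
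$$
(\Delta_m\Omega y)_l=e^{t(l-Kx)}\big((e^t\Delta_1+e^t-1)^my\big)_l .
$$
The Gram matrix is banded with entries $O(1/K)$. Therefore (\ref{norm}) yields $|\ip{\Omega^{-1}y}{\Omega y}_\lambda-\|y\|_\lambda^2|\le C\alpha\|y\|_\lambda^2$. Let $b$ be the coefficient vector of $u_{j,x}$, and take $y=\Omega b$ with $\alpha$ small. Then
$$
\tfrac12\|y\|_\lambda^2\le\ip{b}{\Omega y}_\lambda=(\Omega y)(x)\le C\max_l|y_l|\le Ch^{-1/2}\|y\|_\lambda .
$$
So $\max_l|y_l|\le C/h$ for both signs of $t$, which is (b).

For (c), take as coefficient sequences a smooth partition of unity on the index range. Choose it with supports of length $\asymp M$, bounded overlap and $i$th derivatives $O(M^{-i})$. Let each member be constant on the first $2m$ and on the last $2m$ indices. If $b$ is the coefficient vector of $\sum t_a\chi_a$, every entry of $\Delta_m^T\Delta_mb$ is either zero or, up to sign, a difference of order $2m$. Thus $|b|+M^{2m}|\Delta_m^T\Delta_mb|\le CM^{1/2}|t|$. The Cauchy--Schwarz inequality and (\ref{split}) finish the proof.
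\end{proof}

\begin{lemma}\label{cells}
For $s,t\le1$, let $\Sigma(s,t)=\sum P_{jk}(I\times I')^2$, summed over a grid of $s\times t$ rectangles. For fixed $\alpha>0$,
$$
t\,\tau_{jk}(s,t)\asymp\Sigma(s,t)\asymp E\exp\{-\alpha|X_j-X_j'|/s-\alpha|X_k-X_k'|/t\}.
$$
In particular, changing $s$ and $t$ by bounded factors changes $\tau_{jk}$ by a bounded factor.
\end{lemma}

\begin{proof}
The conditioning event in (\ref{tau}) has probability $\asymp t$. The two points fall in the same rectangle with probability $\Sigma(s,t)$. By the Cauchy--Schwarz inequality, their rectangles differ by any given shift with probability at most $\Sigma(s,t)$. Summing over shifts proves the lemma.
\end{proof}

\begin{lemma}\label{hs}
For $k\ne j$,
$$
\frac{\tau_{jk}(h_j,h_k)}{h_j}\asymp\|S_kS_j\|_{HS}^2\asymp\int_0^1\|S_ku_{j,x}\|^2dx\asymp\int_0^1\|S_ku_{j,x}\|_\lambda^2dx .
$$
\end{lemma}

\begin{proof}
We have $\|S_kS_j\|_{HS}^2=\int\|S_ku_{j,x}\|^2q_j(x)dx$ and $\|\cdot\|\le\|\cdot\|_\lambda$. Next,
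$$
\|S_ku_{j,x}\|_\lambda^2=\ip{u_{j,x}}{S_ku_{j,x}}=\iint u_{j,x}(z_j)\,u_{k,z_k}(z_k')\,u_{j,x}(z_j')\,dQ(z)\,dQ(z').
$$
Insert Lemma \ref{uni}(b) and integrate over $x$. By Lemma \ref{cells}, the result is at most $C\tau_{jk}(h_j,h_k)/h_j$.

For the reverse inequality, let $\chi_a\in V_j$ and $\chi_b'\in V_k$ be as in Lemma \ref{uni}(c). Define $\psi_a\in V_j$ by $\ip{\psi_a}{g}=\ip{\chi_a}{g}_\lambda$ for $g\in V_j$. Then $S_j\psi_a=\chi_a$ and $\|\sum t_a\psi_a\|\le Ch_j^{1/2}|t|$. Define $\psi_b'$ in the same way. It follows that
$$
\sum_{a,b}\ip{\chi_a}{\chi_b'}^2=\sum_{a,b}\ip{S_kS_j\psi_a}{\psi_b'}^2\le Ch_jh_k\|S_kS_j\|_{HS}^2 .
$$
The products $\chi_a\chi_b'$ are nonnegative and sum to one. Each grid rectangle meets $O(1)$ of their supports, and each support meets $O(1)$ rectangles. The left side is therefore at least $\Sigma(h_j,h_k)/C$, and Lemma \ref{cells} applies.
\end{proof}

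We shall use the density theorem (Mattila (1995), Theorem 6.9). For a finite measure $\mu$ in the plane and $t>0$, it says that the set where $\limsup_{r\to0}\mu(B(z,r))/r>t$ has finite length. Hence, if $\mu$ vanishes on sets of finite length,
\begin{equation}
\mu(B(z,r))/r\to0\quad\mbox{for $\mu$-almost every }z. \label{dens}
\end{equation}
If $\mu\le CP_{jk}$, the ratio is also bounded, by Assumption 1.

\begin{lemma}\label{local}
Suppose either that $\mu=P_{jk}$ and (i) of Theorem \ref{main} holds, or that $\mu\le CP_{jk}$ vanishes on sets of finite length and $h_j=O(h_k)$. Then for almost every $x$ and every $R>0$,
$$
\sup_{g\in V_k,\ \|g\|_\lambda\le1}\ \int_{|z_j-x|\le Rh_j}|g(z_k)|\,d\mu(z)=o(h_j^{1/2}).
$$
\end{lemma}

\begin{proof}
Let $I=[x-Rh_j,x+Rh_j]$, and let $I'$ run over a partition of $[0,1]$ into intervals of length $\asymp h_k$. By Lemma \ref{uni}(a), the square of the supremum is at most $Ch_k^{-1}\sum_{I'}\mu(I\times I')^2$.

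In the first case put $\omega_\epsilon(z)=P(|X_j-z_j|\le\epsilon\mid X_k=z_k)$. In the second put $\omega_\epsilon(z)=\sup_{r\le\epsilon}\mu(B(z,r))/r$. In both cases $\omega_\epsilon$ is bounded and decreases to zero $\mu$-almost everywhere as $\epsilon\downarrow0$. For fixed $\epsilon$ and large $n$,
$$
h_k^{-1}\sum_{I'}\mu(I\times I')^2\le C_R\int_{z_j\in I}\omega_\epsilon\,d\mu .
$$
In the first case this holds because Jensen's inequality bounds the left side by $CE[P(X_j\in I\mid X_k)^2]$. In the second it holds because $I\times I'$ has diameter $O(h_k)$.

The $j$th marginal of $\omega_\epsilon\mu$ has a density $\Theta_\epsilon$, which decreases to zero almost everywhere along $\epsilon=1/l$. At a common Lebesgue point $x$ of these densities, $h_j^{-1}\int_I\Theta_\epsilon\to2R\,\Theta_\epsilon(x)$. Now let $\epsilon\to0$.
\end{proof}

\subsection*{Proof of Proposition \ref{geo}}

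By Lemma \ref{cells},
$$
\tau_{jk}(s,t)\asymp\sum_I\sum_{I'}P(X_k\in I')\,P(X_j\in I\mid X_k\in I')^2 .
$$
By Jensen's inequality this is at most $\sum_IE[P(X_j\in I\mid X_k)^2]$. By martingale convergence it tends to that value as $t\to0$ along dyadic grids. That value is at least $E\sum_xP(X_j=x\mid X_k)^2$, and converges to it as $s\to0$. This proves (a).

Part (b) follows from (\ref{dens}) and dominated convergence. For (c), a rectifiable curve meets $O(1/h)$ grid squares of side $h$. If it has positive mass, the Cauchy--Schwarz inequality gives $\Sigma(h,h)\ge h/C$. $\Box$

\subsection*{Proof of Theorem \ref{lin} and Corollary \ref{ci}}

We expand the score in the norm $\|\cdot\|_\lambda$, as Shang and Cheng (2013) do for univariate smoothing splines. Gradients and Hessians refer to this norm. The argument allows a known offset, and it allows $\eta$ to vary with $n$ within Assumptions 3 and 5. With $V_j$ in place of $V$, it therefore covers the oracle.

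By Lemma \ref{uni}(a) and (\ref{split}),
\begin{equation}
\|g\|_\infty\le C\hm^{-1/2}\|g\|_\lambda\quad(g\in V),\qquad \|r_{j,x}\|_\lambda\le Ch_j^{-1/2}. \label{sup}
\end{equation}
Choose $\chi_a$ in Lemma \ref{uni}(c) with $\chi_a(x)\ge1/C$. Then $\chi_a(x)-\int_0^1\chi_a=\ip{r_{j,x}}{\chi_a}_\lambda\le Ch_j^{1/2}\|r_{j,x}\|$. Hence $\|r_{j,x}\|^2\asymp h_j^{-1}$.

We use the following fact twice. If a convex function has a gradient of norm at most $a$ at a point, and a Hessian at least $I/2$ on the ball of radius $5a$ around it, then its minimizer lies in that ball.

Let $g^*$ attain $\delta_n$. The negative population criterion has gradient $O(\delta_n)$ at $g^*$. By (\ref{sup}) and Assumption 5, its Hessian is $I+o(1)$ on balls of radius $O(\delta_n)$ around $g^*$. Thus $\|\bar\eta-g^*\|_\lambda=O(\delta_n)$. This gives both bias bounds and $\|\bar\eta-\eta\|_\infty\to0$. The population Hessian $\bar H$ at $\bar\eta$ is $I+o(1)$.

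Minimize the ridge term over all coefficient vectors that represent the same $g\in V$. The result is a quadratic form in $g$, bounded by $\gamma'\|g\|^2$ with $\gamma'=C\gamma_n\max_jK_j/n=o(n^{-1/2})$.

Let $\mathcal K_z\in V$ represent evaluation at $z$, so that $\|\mathcal K_z\|_\lambda^2\le C/\hm$. With $\mathbb P_n$ the empirical mean, put
$$
U=(\mathbb P_n-E)[\{Y-c'(\bar\eta(X))\}\mathcal K_X],\qquad T=(\mathbb P_n-E)[c''(\bar\eta(X))\mathcal K_X\otimes\mathcal K_X].
$$
At $\bar\eta$, the negative sample criterion has gradient $-U+O(\gamma')$ and Hessian $\bar H+T+O(\gamma')$. All conditional moments of $Y$ are bounded. The Marcinkiewicz--Zygmund inequality in Hilbert space therefore gives, for every $a\ge2$,
$$
(E\|U\|_\lambda^a)^{1/a}\le C_a(n\hm)^{-1/2},\qquad (E\|T\|_{HS}^a)^{1/a}\le C_a(n\hm^2)^{-1/2}.
$$

Let $\mathcal E_n$ be the event that $\zeta_n=\|T\|_{HS}+\hm^{-1/2}\|U\|_\lambda$ is below a small constant. Since $n\hm^2\ge n^{1/3}$ eventually, $P(\mathcal E_n^c)=O(n^{-2})$. For small $\|g\|_\infty$ we have $c''(\bar\eta+g)=c''(\bar\eta)\{1+O(\|g\|_\infty)\}$. So on $\mathcal E_n$, the Hessians at $\bar\eta+g$ and at $\bar\eta$ differ by $O(\hm^{-1/2}\|g\|_\lambda)$. The convexity fact gives $\|\hat\eta-\bar\eta\|_\lambda\le C(\|U\|_\lambda+\gamma')$. The score equation then gives
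$$
\|\hat\eta-\bar\eta-\bar H^{-1}U\|_\lambda\le C(\zeta_n\|U\|_\lambda+\gamma')\quad\mbox{on }\mathcal E_n .
$$
The right side has mean square $O(n^{-2}\hm^{-3})+o(n^{-1})=o(n^{-1})$.

Now take the inner product with $r=r_{j,x}$. The main term is $(\mathbb P_n-E)[\{Y-c'(\bar\eta(X))\}(\bar H^{-1}r)(X)]$. Because $\bar H=I+o(1)$ and $\|\bar\eta-\eta\|_\infty\to0$, it differs from $\mathbb P_n[\varepsilon r(X)]$ by a centred average with variance $o(\|r\|_\lambda^2/n)$. This proves (\ref{exp}). Lyapunov's condition holds since $(h_j/n)^{1/2}\|r\|_\infty\le C(n\hm)^{-1/2}$, and the normal approximation follows.

For Corollary \ref{ci}, note that $n\hat s_j^2(x)=\mathbb P_n[c''(\hat\eta)\hat r^2]$, where $\hat r$ is the inverse of the sample Hessian at $\hat\eta$ applied to $r$. The bounds above give $\|\hat r-r\|_\lambda=o_P(h_j^{-1/2})$. They also give $\mathbb P_n[c''(\hat\eta)g^2]-\|g\|^2=o_P(1)\|g\|_\lambda^2$ uniformly on $V$. Hence $n\hat s_j^2(x)/\|r\|^2\to1$ in probability. The last assertion follows from the uniform bias bound. $\Box$

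\subsection*{Proof of Theorem \ref{main} and Corollary \ref{all}}

Write $u=u_{j,x}$, $r=r_{j,x}$ and $e=u-r$. We first show that
\begin{equation}
C^{-1}\sum_{k\ne j}\|S_ku\|\le\|e\|\le C\sum_{k\ne j}\|S_ku\|_\lambda . \label{two}
\end{equation}
For $g\in V$, the definitions of $u$ and $r$ give
$$
\ip{e}{g}_\lambda=g_0+\sum_{k\ne j}\ip{u}{g_k}=g_0+\sum_{k\ne j}\ip{S_ku}{g_k}_\lambda .
$$
Take $g=e$ and use (\ref{split}) to obtain $\|e\|_\lambda\le C(1+\sum_{k\ne j}\|S_ku\|_\lambda)$. The constant $1$ can be absorbed, because $\ip{S_ku}{1}_\lambda=\ip{u}{1}=1$. This is the upper bound.

For $g\in V_k$ with $k\ne j$ we have $\ip{r}{g}_\lambda=0$. Hence $\ip{u}{g}=\ip{e}{g}_\lambda=\ip{e-e_k}{g}+\ip{e_k}{g}_\lambda$. In other words $S_ku=S_k(e-e_k)+e_k$, and (\ref{split}) gives the lower bound.

Squaring (\ref{two}), integrating over $x$ and applying Lemma \ref{hs} proves the first assertion of (a).

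By Theorem \ref{lin}, (\ref{oracle}) holds if and only if
$$
\xi_n=\frac{h_j}n\int_0^1\Big\{\sum_i\varepsilon_i(u_{j,x}-r_{j,x})(X_i)\Big\}^2dx
$$
tends to zero in probability. We have $E\xi_n=\int d_j$. Expanding the fourth moment and using $\|e\|_\infty^2\le C/(h_j\hm)$ gives
$$
E\xi_n^2\le3(E\xi_n)^2+C(n\hm)^{-1}E\xi_n .
$$
By the Markov and Paley--Zygmund inequalities, $\xi_n\to0$ in probability if and only if $E\xi_n\to0$. This completes (a).

For (b), take $x$ as in Lemma \ref{local} with $\mu=P_{jk}$, for all $k\ne j$. Let $v$ be any function of $z_j$ that satisfies a bound as in Lemma \ref{uni}(b). The part of $v$ on $|z_j-x|>Rh_j$ has norm at most $Ch_j^{-1/2}e^{-\alpha R}$. Lemma \ref{local} handles the remaining part. Letting $R\to\infty$, we obtain
\begin{equation}
\sup\{|\ip{v}{g}|:\ g\in V_k,\ \|g\|_\lambda\le1\}=o(h_j^{-1/2}). \label{small}
\end{equation}
For $v=u$ the left side is $\|S_ku\|_\lambda$. Thus $d_j(x)\to0$ by (\ref{two}).

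Now let $r'=r_{k,x_k}$ with $k\ne j$. Since $\ip{r'}{g}_\lambda=0$ on $V_j$, we have $r_j'=-S_j(r'-r_j')$. Hence $\ip{u}{r'}=\ip{u-S_ju}{r'-r_j'}$. The function $v=u-S_ju$ also satisfies a bound as in Lemma \ref{uni}(b). So (\ref{small}) and (\ref{sup}) give $\ip{u}{r'}=o((h_jh_k)^{-1/2})$. The same holds for $\ip{e}{r'}$, because $d_j(x)\to0$. This proves (b).

Sufficiency in Corollary \ref{all} follows from (a) and Proposition \ref{geo}(a). For necessity, suppose that the conditional law has atoms for some $k$. Take $\eta$ constant, so that $\delta_n=0$. Take the bandwidths other than $h_j$ of order $n^{-1/4}$. By Proposition \ref{geo}(a), $\tau_{jk}(h_j,h_k)$ stays away from zero if $h_j\to0$ slowly enough. $\Box$

\subsection*{Proof of Theorem \ref{graph}}

{\it The null set.} Enumerate the pieces of each $Q_{jk}$. Call $x$ good if $0<x<1$ and the following conditions hold.
\begin{itemize}
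\item The point $x$ is a Lebesgue point of every $q_j$, of every weight $w$, and of every tail sum of the weights.
\item Lemma \ref{local} holds at $x$ for the part of each $Q_{jk}$ that vanishes on sets of finite length.
\item Every finite composition of the maps $\varphi^{\pm1}$ that fixes $x$ has derivative $1$ there.
\end{itemize}
Fixed points with derivative different from $1$ are isolated, so the last condition fails only on a countable set. Let $N$ be the union of the images of the bad points under all compositions, including the identity. Then $N$ is null. If $x\notin N$, every vertex connected to $(j,x)$ is good, and the last condition makes the definition of $\sigma_v$ consistent. From now on, $v$ ranges over the components of $v_1,\cdots,v_D$.

\medskip
{\it Local limits.} A test family $f=(f_v)$ consists of functions in $C_c^\infty(\mathbb R)$, only finitely many of them nonzero. Let $Gf\in V$ be the sum, over $v=(j,x)$, of the splines in $V_j$ with coefficients $h^{-1/2}f_v((l/K_j-x)/(\sigma_vh))$.

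Let $g=g_n\in V$ satisfy $\|g\|_\lambda\le C$. Its profile at $v=(j,x)$ is $t\mapsto h^{1/2}g_j(x+\sigma_vht)$. By Lemma \ref{uni}(a) and $K_jh\to\infty$, there is a subsequence along which every profile converges locally uniformly to some $F_v$. The rescaled coefficients have the same limits. We claim that
\begin{equation}
\ip{g}{Gf}\to\sum_{v,v'}A_{vv'}\int f_vF_{v'},\qquad J(g,Gf)\to(-1)^m\sum_v\Lambda_{vv}\int f_v^{(2m)}F_v . \label{lim}
\end{equation}

It suffices to treat a family supported on one vertex $v=(j,x)$. The second limit follows by moving all differences onto the coefficients of $Gf$ and passing to a Riemann integral. For the first, the constant $g_0$ contributes $O(h^{1/2})$. The component $g_j$ contributes $A_{vv}\int f_vF_v+o(1)$, since $x$ is a Lebesgue point of $q_j$.

For $k\ne j$, split $\int g_k\,Gf\,dQ_{jk}$ according to the decomposition of $Q_{jk}$. The part that vanishes on sets of finite length contributes $o(1)$, by Lemma \ref{local}. A piece contributes
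$$
|\sigma_v|\int h^{1/2}g_k\big(\varphi(x+\sigma_vht)\big)f_v(t)\,w(x+\sigma_vht)\,dt+o(1).
$$
This tends to $|\sigma_v|w(x)\int f_vF_{v'}$ if $w(x)>0$, and to zero otherwise. Since $\|g_k\|_\infty\le Ch^{-1/2}$, the pieces with index above $L$ contribute at most $C_f\sum_{l>L}w_l(x)+o(1)$ in total. Letting $L\to\infty$ proves (\ref{lim}).

\medskip
{\it The limit equation.} Let $\mathcal H$ be the Hilbert space of families with
$$
\sum_v\Big\{A_{vv}\int F_v^2+\Lambda_{vv}\int(F_v^{(m)})^2\Big\}<\infty .
$$
Test families are dense in $\mathcal H$. Put
$$
\mathfrak a_0(F,f)=\sum_{v,v'}A_{vv'}\int f_vF_{v'},\qquad \mathfrak a(F,f)=\mathfrak a_0(F,f)+\sum_v\Lambda_{vv}\int f_v^{(m)}F_v^{(m)} .
$$
Taking $g=Gf$ in (\ref{lim}) and using (\ref{split}) shows that $\mathfrak a_0(f,f)\asymp\sum_vA_{vv}\int f_v^2$. Thus $A$ is equivalent to its diagonal as a quadratic form, and $\mathfrak a$ is an equivalent inner product on $\mathcal H$. For general $g$, the limit $F$ lies in $\mathcal H$. Indeed, the first part of its norm is finite by Fatou's lemma. The second is finite by (\ref{lim}) and the Cauchy--Schwarz inequality for $J$.

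Now take $g=h^{1/2}r_{j,x_j}$. Since $\ip{g}{Gf}_\lambda\to f_{v_j}(0)$, every subsequential limit satisfies
\begin{equation}
\mathfrak a(F,f)=f_{v_j}(0)\qquad\mbox{for all }f\in\mathcal H . \label{eq}
\end{equation}
This equation has a unique solution $F^j$, so the whole sequence of profiles converges. Moreover,
$$
\|g\|_\lambda^2=h^{1/2}g_j(x_j)\to F^j_{v_j}(0)=\mathfrak a(F^j,F^j).
$$
It follows that $\|g-Gf\|_\lambda^2\to\mathfrak a(F^j-f,F^j-f)$, which can be made arbitrarily small. Therefore $h\ip{r_{j,x_j}}{r_{k,x_k}}\to\mathfrak a_0(F^j,F^k)$.

The Fourier transform of (\ref{eq}) is $(A+\xi^{2m}\Lambda)\hat F^j(\xi)=1_{v_j}$. Plancherel's identity gives $\mathfrak a_0(F^j,F^k)=\Psi_{jk}$, and Theorem \ref{lin} completes the proof. $\Box$

\subsection*{Proof of Theorem \ref{minimax}}

Write $\beta=\beta_1$, $t_1=n^{-1/(2\beta+1)}$ and $t_k=t_1^{\beta/\beta_k}$. By Lemma \ref{cells}, the stated condition is equivalent to $\tau_n=\sum_{k\ge2}\tau_{1k}(t_1,t_k)\to0$.

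Let $(e_l)$ be an orthonormal basis of $L^2(q_1dx)$ with $\int e_l^{(\beta)}e_{l'}^{(\beta)}dx=a_l^2\,1\{l=l'\}$ and $a_l$ nondecreasing. By the min-max principle and Assumption 1, $a_l\asymp l^\beta$ for $l>\beta$. The weights of Pinsker (1980) are $\ell_l=(1-\kappa a_l)_+$, where $\kappa$ solves $(n\kappa)^{-1}\sum_la_l\ell_l=L_1$. Then $\kappa\asymp t_1^\beta=t_k^{\beta_k}$, only $O(1/t_1)$ weights are nonzero, and
$$
\mathcal P_n:=\frac1n\sum_l\ell_l=\kappa^2L_1+\frac1n\sum_l\ell_l^2\asymp\frac1{nt_1}\asymp\kappa^2 .
$$
All splines in this proof have degree $p\ge\max_k\beta_k$.

\medskip
{\it Upper bound.} Fit $f$ by the RCPS with offset $\eta$, $\lambda_k=0$, $\gamma_n=1/n$ and $K_k=\lceil M_n/t_k\rceil$, where $1\le M_n\le\log n$. Each $f_k$ has a spline approximation with $L^2$ error $O(K_k^{-\beta_k})$ and uniform error $O(K_k^{1/2-\beta_k})$. Since $\beta_k\ge2$, we have $t_k\ge t_1^{\beta/2}\ge n^{-1/4}$ and $\delta_n=O(\kappa^{3/4})$. Assumptions 3--5 therefore hold uniformly over $\mathcal F_n$.

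The population fit minimizes the Kullback--Leibler divergence, which is equivalent to the squared $L^2$ distance on the relevant range. Its $L^2$ error is thus $O(\kappa/M_n^2)$. By (\ref{tau}), $\tau_{1k}(1/K_1,1/K_k)\le CM_n\tau_n$. Theorems \ref{lin} and \ref{main}(a), applied at $\eta+f$, now give
$$
\hat f_1=f_1+W+\mbox{remainder},\qquad W(x)=\frac1n\sum_i\varepsilon_iu_{1,x}(X_i).
$$
On $\mathcal E_n$, the remainder has mean squared norm at most
$$
C\kappa^2\{M_n^{-4}+M_n^2\tau_n+o(1)M_n\}.
$$
If $\tau_n\to0$, this is $o(\kappa^2)$ when $M_n\to\infty$ slowly enough. For any design it is $O(\kappa^2)$ when $M_n=1$.

Here $u_{1,x}$ is the kernel of an orthogonal projection for the weight $q_1\{1+o(1)\}$. Hence $\ip{W}{e_l}$ has mean zero and variance at most $\{1+o(1)\}/n$, uniformly in $l$. Let $\tilde f_1$ be $\sum_l\ell_l\ip{\hat f_1}{e_l}e_l$, projected onto the unit ball. The event $\mathcal E_n^c$ contributes $O(n^{-2})$ to its risk. Also $\sum_l(1-\ell_l)^2\ip{f_1}{e_l}^2\le\kappa^2L_1$.

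We conclude that $\mathcal R_n=O(\mathcal P_n)$ always, and that $\mathcal R_n\le\{1+o(1)\}\mathcal P_n$ if $\tau_n\to0$. The same argument with the univariate fit gives $\mathcal R_n^o\le\{1+o(1)\}\mathcal P_n$.

\medskip
{\it Ties affect the frequencies kept by the filter.} Suppose that $\tau_{1k}(t_1,t_k)\ge\tau_0>0$ along a subsequence. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the splines in $x_k$ with mesh $\asymp t_k$, and put $\pi_l=\|\Pi e_l\|^2$. We claim that
\begin{equation}
\sum_l\ell_l^2\pi_l^2\ge\alpha/t_1 \label{mass}
\end{equation}
along the subsequence.

Let $\Phi$ be the projection onto the splines in $x_1$ with mesh $\asymp Mt_1$, where $M$ is a large constant. Let $\Gamma$ be the projection onto the span of the $e_l$ with $\ell_l\ge1/2$. The coefficient $\tau_{1k}$ is nondecreasing in its first argument. Lemma \ref{hs} without penalties therefore gives $\|\Pi\Phi\|_{HS}^2\ge\tau_0/(CMt_1)$.

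For $g$ in the range of $\Phi$, the inverse inequality for splines gives
$$
\|(I-\Gamma)g\|^2\le4\kappa^2\int(g^{(\beta)})^2dx\le CM^{-2\beta}\|g\|^2 .
$$
Thus $\|(I-\Gamma)\Phi\|_{HS}^2\le CM^{-2\beta}/(Mt_1)$. For $M$ large enough,
$$
\sum_{\ell_l\ge1/2}\pi_l=\|\Pi\Gamma\|_{HS}^2\ge\big(\|\Pi\Phi\|_{HS}-\|(I-\Gamma)\Phi\|_{HS}\big)^2\ge\alpha/t_1 .
$$
The sum has $O(1/t_1)$ terms, so the Cauchy--Schwarz inequality gives (\ref{mass}).

\medskip
{\it Lower bound.} We use the van Trees inequality, as Belitser and Levit (1995) did for Pinsker's theorem, and add a prior on $f_k$ that imitates $f_1$. Fix a small $\epsilon>0$. Let $\mathcal I=\{l:\epsilon\le\kappa a_l<1\}$ and $s_l^2=\ell_l/\{n(1-\ell_l)\}$. Take
$$
f=\sum_{l\in\mathcal I}\theta_le_l(x_1)+\sum_{l\in\mathcal I}\vartheta_l(\Pi e_l)(x_k)
$$
with independent coefficients. The variables $\theta_l/s_l$ have a common smooth, compactly supported density, with second moment at most $1-\epsilon$ and Fisher information at most $1+2\epsilon$. The variables $\sqrt n\,\vartheta_l$ have a common smooth density supported in $[-\alpha_1,\alpha_1]$, with finite Fisher information $C_1$.

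We check that this prior concentrates on $\mathcal F_n$. The second sum has norm at most $C\alpha_1\kappa$. By the inverse inequality it satisfies its Sobolev constraint if $\alpha_1$ is small, and this choice does not depend on $\epsilon$. For the first sum, $\sum_{\mathcal I}a_l^2s_l^2\le L_1$ and each term is $O(t_1)$. By Hoeffding's inequality its constraint fails with probability at most $\exp(-\alpha_\epsilon/t_1)$. Both sums have $L^2$ norm $O(\kappa)$ and bounded Sobolev norm, so their supremum norms are $O(\kappa^{3/4})$. We may restrict attention to estimators in the unit ball. Hence $\mathcal R_n$ is at least the Bayes risk minus $o(\mathcal P_n)$.

For $l\in\mathcal I$ the function $e_l$ is orthogonal to constants, so $\ip{f_1}{e_l}=\theta_l$. Consider any direction in parameter space whose $\theta_l$ coordinate is one. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $\theta_l$ below by the reciprocal of the sum of the mean sample information and the prior information in that direction. Take the direction $(\theta_l,\vartheta_l)=(1,-y)$, with all other coordinates zero. For large $n$ the sum is at most
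$$
(1+2\epsilon)\big\{n\|e_l-y\Pi e_l\|^2+s_l^{-2}+nC_1y^2\big\}\le(1+2\epsilon)\,n\big\{\ell_l^{-1}-2y\pi_l+(1+C_1)y^2\big\}.
$$
Choose $y=\pi_l/(1+C_1)$ and sum over $l\in\mathcal I$. Only $O(\epsilon^{1/\beta}/t_1)$ indices have $\kappa a_l<\epsilon$. Therefore
$$
\mathcal R_n\ge\frac1{1+2\epsilon}\Big\{\mathcal P_n+\frac1{n(1+C_1)}\sum_l\ell_l^2\pi_l^2\Big\}-\{C\epsilon^{1/\beta}+o(1)\}\mathcal P_n .
$$
Letting $\epsilon\to0$ and using (\ref{mass}), we obtain $\liminf\mathcal R_n/\mathcal P_n>1$ along the subsequence.

For any design, the same argument without the $\vartheta_l$ gives $\mathcal R_n^o\ge\{1-o(1)\}\mathcal P_n$. Thus $\mathcal R_n^o/\mathcal P_n\to1$. Since $\mathcal R_n\ge\mathcal R_n^o$, the theorem follows. $\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item Beare, B. K. (2010). Copulas and temporal dependence. {\it Econometrica} {\bf 78}.
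\item Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. {\it Math. Methods Statist.} {\bf 4}.
\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. {\it J. Amer. Statist. Assoc.} {\bf 80}.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. {\it Ann. Statist.} {\bf 17}.
\item Chen, X., Wu, W. B. and Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. {\it Ann. Statist.} {\bf 37}.
\item Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Comm. Math. Phys.} {\bf 34}.
\item de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer.
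\item Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. {\it Ann. Statist.} {\bf 41}.
\item Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}.
\item Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. {\it Bernoulli} {\bf 12}.
\item Horowitz, J. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. {\it Ann. Statist.} {\bf 32}.
\item Jiang, J., Fan, Y. and Fan, J. (2010). Estimation in additive models with highly or nonhighly correlated covariates. {\it Ann. Statist.} {\bf 38}.
\item Kauermann, G., Krivobokova, T. and Fahrmeir, L. (2009). Some asymptotic results on generalized penalized spline smoothing. {\it J. R. Statist. Soc. B} {\bf 71}.
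\item Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. {\it Biometrika} {\bf 95}.
\item Linton, O. (2000). Efficient estimation of generalized additive nonparametric regression models. {\it Econometric Theory} {\bf 16}.
\item Longla, M. and Peligrad, M. (2012). Some aspects of modeling dependence in copula-based Markov chains. {\it J. Multivariate Anal.} {\bf 111}.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} {\bf 27}.
\item Marx, B. D. and Eilers, P. H. C. (1998). Direct generalized additive modeling with penalized likelihood. {\it Comput. Statist. Data Anal.} {\bf 28}.
\item Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Probl. Inf. Transm.} {\bf 16}.
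\item Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. {\it Ann. Statist.} {\bf 41}.
\item Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. {\it Ann. Statist.} {\bf 12}.
\item Stone, C. J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} {\bf 13}.
\item Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. {\it Ann. Statist.} {\bf 14}.
\item van de Geer, S. and Muro, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.
\item Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\item Yoshida, T. and Naito, K. (2012). Asymptotics for penalized splines in generalized additive models. arXiv:1208.3920.
\item Yu, K., Park, B. U. and Mammen, E. (2008). Smooth backfitting in generalized additive models. {\it Ann. Statist.} {\bf 36}.
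\end{list}
}

\end{document}
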